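# 0/1 Programs Using Reweighted Min-Sum: A Characterization of the Constraint Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the $\{0,\pm1\}$ matrices $A$ for which a reweighted min-sum algorithm, run with one factor per row, solves every linear program over the unit cube that has constraint matrix $A$, integer bounds, and a unique optimum that is integral. They are exactly the matrices in which every nonsingular submatrix is sign-nonsingular. For any other matrix, one such program defeats every algorithm that computes its messages from the costs by min-sum updates and linear combinations alone. In particular, a totally unimodular matrix can be solved in this sense if and only if it is strongly unimodular. Our bound on the number of iterations is exponential in the number of variables, and we show that the algorithm can need exponentially many.**

## I. Introduction

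The min-sum algorithm is known to solve weighted matching [2], [3], shortest $s$-$t$ path [1], and minimum cost flow [4] whenever the linear programming relaxation has a unique optimum that is integral. Ruozzi and Tatikonda [1] offered their shortest path result as the first case of a larger question: which linear programs, and in particular which totally unimodular programs, can be solved by min-sum message passing? Two lines of work bear on this question:

1) Park and Shin [5] prove convergence of ordinary min-sum when every variable lies in at most two factors and the factors have an exchange property. This covers the problems above. With more factors per variable, a tight relaxation is no longer enough [6].
2) Reweighted algorithms, such as max-sum diffusion [7] and the splitting algorithm [8], improve a lower bound monotonically. Voráček and Werner [9] prove that diffusion with finite potentials converges to a fixed point, but fixed points need not be optimal. They are optimal for binary pairwise models [10], and Dlask and Werner [11] obtain a similar result for a class of linear programs with essentially two variables per constraint.

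These results give sufficient conditions, and each restricts the degrees on one side of the factor graph. Chertkov [12] treats totally unimodular models without such a restriction, but assumes a procedure that finds the global minimum of the Bethe free energy.

In this paper, we give a condition that is both necessary and sufficient for programs with a unique, integral optimum. It concerns the signs of determinants, and it allows large degrees on both sides.

### A. Sign Patterns and Total Unimodularity

***Definition** 1.1:* A square matrix is *sign-nonsingular* if every real matrix with the same pattern of positive, negative, and zero entries is nonsingular. A matrix is *strongly sign determined* (SSD) if each of its square submatrices is either singular or sign-nonsingular.

***Theorem** 1.2 (see [13]):* A square matrix is sign-nonsingular if and only if the expansion of its determinant has a nonzero term and all nonzero terms have the same sign.

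SSD matrices were introduced by Banaji, Donnell, and Baigent [14] in the study of chemical reaction networks. The class is closed under taking submatrices, transposing, and negating columns. It is closed under repeating a column, because a submatrix containing both copies is singular. It is also closed under appending a unit column, as expansion along that column shows.

***Definition** 1.3:* A $\{0,\pm1\}$ matrix is *strongly unimodular* if each of its nonsingular submatrices can be made triangular by permuting rows and columns.

Equivalently, the matrix is totally unimodular and remains so when any one entry is set to zero [15], [16]. The property can therefore be tested in polynomial time, as total unimodularity can [17].

We will show that reweighted min-sum solves all programs with matrix $A$ and a unique, integral optimum exactly when $A$ is SSD, and that no other weights, damping, or schedule enlarge this class. For totally unimodular $A$, the condition becomes strong unimodularity. Section II defines the programs and the algorithms. Section III proves the characterization and a time bound, and then gives examples on both sides of the boundary.

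## II. 0/1 Programs

Fix $A\in\{0,\pm1\}^{m\times n}$, with rows $A_a$. An *instance* over $A$ consists of real costs $c$, integer bounds $l_a\le u_a$, and a possibly empty set of variables that are fixed to 0 or 1. Its linear program is:

minimize:

$$c\cdot x$$

subject to:

$$l_a\le A_ax\le u_a\ \text{ for each row } a,\qquad x\in[0,1]^n, \tag{1}$$

with the fixed variables held at their values.

The instance is *tight* if this program has a unique optimum $x^*$ and $x^*$ is integral. When $A$ is totally unimodular, this says only that the integer program has a unique optimum [17]. The feasible region has finitely many vertices, so a tight instance has a $\delta>0$ such that

$$c\cdot(x-x^*)\ge\delta\,\|x-x^*\|_1\quad\text{for all feasible }x. \tag{2}$$

For totally unimodular $A$ we may take $\delta=\epsilon/n$, where $\epsilon$ is the difference in cost between the best and second best integer solutions.

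### A. 0/1 Programs via Min-Sum

The factor graph joins variable $i$ to constraint $a$ when $A_{ai}\ne0$. We write $\partial i$ and $\partial a$ for the neighborhoods and set $d_i=|\partial i|$. A variable in no constraint is decided by the sign of its cost, so we assume $d_i\geq 1$. Let $X_a\subseteq\{0,1\}^{\partial a}$ be the set of assignments that satisfy constraint $a$. A single row of $A$ is totally unimodular, so the convex hull of $X_a$ is $\{\xi\in[0,1]^{\partial a}: l_a\le A_a\xi\le u_a\}$.

If a constraint allows only one value of a variable, min-sum sends an infinite message. We deal with this in advance. We substitute the fixed variables and then repeatedly substitute any variable that a single constraint forces. This preserves the feasible region of (1) and replaces $A$ by a submatrix. From now on, both values of $\xi_i$ occur in $X_a$ for every $i\in\partial a$.

Each message is stored as one number, its value at 1 minus its value at 0. Let $\lambda_{ia}$ be the message from variable $i$ to constraint $a$. The min-sum message in the other direction is

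$$m_{a\to i}=\min_{\xi\in X_a:\,\xi_i=1}\ \sum_{j\in\partial a-i}\lambda_{ja}\xi_j\;-\min_{\xi\in X_a:\,\xi_i=0}\ \sum_{j\in\partial a-i}\lambda_{ja}\xi_j. \tag{3}$$

Choose weights $\omega_{ia}\ge1/K$ with $\sum_{a\in\partial i}\omega_{ia}=1$. Note that $d_i\le K$. The *uniform* weights are $\omega_{ia}=1/d_i$.

**Reweighted Min-Sum Algorithm:**

1) Choose initial messages with $\sum_{a\in\partial i}\lambda^0_{ia}=c_i$. The *standard* choice is $\lambda^0_{ia}=\omega_{ia}c_i$.
2) Compute the messages $m_{a\to i}$ by (3).
3) Compute the beliefs $b_i=c_i+\sum_{a\in\partial i}m_{a\to i}$.
4) Estimate $x_i$ as 1 if $b_i<0$, as 0 if $b_i>0$, and as "?" otherwise.
5) At step $t$, update
$$\lambda_{ia}\leftarrow(1-\eta_i^t)\,\lambda_{ia}+\eta_i^t\,(\omega_{ia}b_i-m_{a\to i})$$
and return to 2).

The step sizes $\eta_i^t$ form the *schedule*. For some $\eta\in(0,1]$ and some integer $\tau$, we require that

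- each $\eta_i^t$ is 0 or lies in $[\eta,1]$,
- $\sum_{i\in\partial a}\eta_i^t\le1$ for every $a$ and $t$, and
- each variable has a nonzero step size at least once in any $\tau$ consecutive steps.

The *synchronous* schedule has $\eta_i^t=1/r$ and $\tau=1$, where $r=\max_a|\partial a|$. A *sequential* schedule updates one variable at a time with step size 1.

This algorithm is not new. It is a form of max-sum diffusion [7] and of the splitting algorithm [8], and its sequential version is the min-marginal averaging of Lange and Swoboda [18]. Setting every weight and step size to 1 would give ordinary min-sum.

For the negative result we allow a much larger family of algorithms.

***Definition** 2.1:* A *min-sum scheme* performs the substitutions above and then generates a sequence of numbers. Each number is either a linear combination of the costs and earlier numbers, or a value of (3) whose inputs are earlier numbers. Each estimate is read from the sign of one of these numbers, as in step 4). The coefficients and the order of operations are arbitrary, and may be adaptive or random.

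With their usual initializations, ordinary, damped, attenuated, and reweighted min-sum are all schemes. Procedures that add constants or noise to the costs or messages are not. An algorithm *solves* a tight instance if its estimates equal $x^*$ from some step on.

## III. Convergence of Reweighted Min-Sum

Step 5) preserves the identity $\sum_a\lambda_{ia}=c_i$, so the messages always divide the objective among the constraints. For $\xi\in X_a$, define the *energy* and the *slack*

$$E_a(\xi)=\sum_{i\in\partial a}\lambda_{ia}\xi_i,\qquad s_a(\xi)=E_a(\xi)-\min_{X_a}E_a .$$

The quantity $D=\sum_a\min_{X_a}E_a$ is a lower bound on $c\cdot x^*$. We also write

$$M_{ia}=\lambda_{ia}+m_{a\to i}=\min_{\xi_i=1}E_a(\xi)-\min_{\xi_i=0}E_a(\xi).$$

Then $b_i=\sum_aM_{ia}$, and step 5) adds $\eta_i^t(\omega_{ia}b_i-M_{ia})$ to $\lambda_{ia}$.

We call the messages *locked* if, for every $a$, the restriction of $x^*$ to $\partial a$ is the only minimizer of $E_a$. Our results are the following.

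***Theorem** 3.1:* For $A\in\{0,\pm1\}^{m\times n}$, the following are equivalent:

1) $A$ is SSD.
2) Reweighted min-sum solves every tight instance over $A$, for all weights, schedules, and initial messages allowed in Section II.
3) Some min-sum scheme solves every tight instance over $A$.

If $A$ is totally unimodular, these statements hold if and only if $A$ is strongly unimodular.

***Theorem** 3.2:* Let $A$ be SSD, consider a tight instance over $A$, and let $G=\sum_{i,a}|\lambda_{ia}^0|$. The messages of reweighted min-sum are locked, and the estimates equal $x^*$, at every step

$$t\ \ge\ n\tau\left(1+\frac{2K\,(K/\eta)^{n\tau}\,G}{\delta}\right).$$

With the standard initialization, $G=\|c\|_1$. Theorem 3.1 also shows that $A$ can be solved if and only if $A^T$ can.

The proofs in [1]–[3] unroll the algorithm into a computation tree and extract an alternating path. We also work backwards in time, but we extract a set of variables that may branch. If the messages are not locked and $D$ has barely moved for $n\tau$ steps, we find assignments of small slack that support one another. The SSD property turns them into a feasible direction that is too cheap for (2).

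The first lemma is the only place where determinants enter the convergence proof. It is a form of the weak map property of oriented matroids [19], and we prove it directly.

***Lemma** 3.3:* Let $B$ be an SSD matrix with at least one column. Suppose that every nonzero row of $B$ has entries of both signs. Then $Bz=0$ for some nonzero $z\ge0$.

*Proof:* Rescale the entries of $B$ to obtain a matrix $B'$ with the same sign pattern whose rows sum to zero. Let $R$ be a set of rows and $C$ a nonempty set of columns. Call $(R,C)$ *good* if

- the rows in $R$ span the row space of $B$ restricted to $C$, and
- $B'_{R,C}$ has a strictly positive null vector.

The pair consisting of all rows and all columns is good. Choose a good pair with $|R|+|C|$ as small as possible, and let $k=|R|$.

The rows of $B_{R,C}$ are independent, since a dependent row could be dropped. Hence $B_{R,C}$ has a nonsingular $k\times k$ submatrix. That submatrix is sign-nonsingular, so $B'_{R,C}$ also has rank $k$.

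Suppose the null space of $B'_{R,C}$ had dimension two or more. We could move the positive null vector along an independent null vector until some coordinate first vanished. The support of the resulting nonzero vector would give a good pair with fewer columns. Therefore $|C|=k+1$.

By Cramer's rule, the null spaces of $B_{R,C}$ and $B'_{R,C}$ are spanned by their vectors $z$ and $z'$ of signed maximal minors. (For $k=0$, take $z=z'=1$.) All coordinates of $z'$ have the same sign. Each nonzero coordinate of $z$ comes from a sign-nonsingular matrix, so by Theorem 1.2 it has the sign of the corresponding coordinate of $z'$. Thus $z$ or $-z$ is nonnegative. Extend it by zeros. The rows in $R$ span the others on $C$, so $Bz=0$. ■

For the next three lemmas and the proof of Theorem 3.2, we assume that $x^*=0$. This loses no generality. Replacing $x_i$ by $1-x_i$ negates column $i$, the cost $c_i$, and the messages to and from $i$. It shifts the bounds by integers and $D$ by a constant, and it leaves all slacks unchanged. We now have $l_a\le0\le u_a$ for every $a$.

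Let $F$ be a family of pairs $(a,\xi)$ with $\xi\in X_a$. Let $S(F)$ be the set of variables that equal 1 in some member of $F$. We call $F$ *closed* if, for every $i\in S(F)$ and every $a\in\partial i$, it contains a pair $(a,\xi)$ with $\xi_i=1$. This is a one-sided form of arc consistency [7].

***Lemma** 3.4:* Let $A$ be SSD and let $F$ be closed, with $S(F)\ne\emptyset$. If $s_a(\xi)\le\theta$ for all $(a,\xi)\in F$, then $\theta\ge\delta/(2K)$.

*Proof:* We first construct a feasible direction and then bound its cost. Write $S=S(F)$. Let $P$ be the set of constraints $a$ such that $A_a\xi>0$ for some $(a,\xi)\in F$. Define $N$ in the same way with $A_a\xi<0$.

Form a matrix $B$ from the columns $S$ of $A$ as follows. Delete the rows in $P\cap N$. For each $a\in P-N$, append a column whose only nonzero entry is $-1$ in row $a$. For each $a\in N-P$, append such a column with entry $+1$. The matrix $B$ is SSD, and each of its nonzero rows has both signs:

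1) If $a\in P-N$, an assignment with $A_a\xi>0$ exhibits an entry $+1$ in a column of $S$. The appended column supplies $-1$. The case $a\in N-P$ is symmetric.
2) If $a\notin P\cup N$ and $A_{ai}\ne0$ for some $i\in S$, then $F$ contains a pair $(a,\xi)$ with $\xi_i=1$ and $A_a\xi=0$. Hence $A_{aj}=-A_{ai}$ for some $j$ with $\xi_j=1$, and this $j$ lies in $S$.

Apply Lemma 3.3 to $B$. The appended columns are independent, so the part $z$ of the null vector that is indexed by $S$ is nonzero. Extend $z$ by zeros to all variables. By construction,

$$A_az>0\ \Rightarrow\ a\in P,\qquad A_az<0\ \Rightarrow\ a\in N. \tag{4}$$

We have $u_a\ge1$ for $a\in P$ and $l_a\le-1$ for $a\in N$. Thus a small positive multiple of $z$ is feasible, and (2) gives $c\cdot z\ge\delta\|z\|_1$.

Next, apply linear programming duality to the minimization of $E_a$ over the convex hull of $X_a$. It gives a multiplier $y_a$ such that, with $\rho_{ia}=\lambda_{ia}-y_aA_{ai}$,

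$$\min_{X_a}E_a=\sum_{i\in\partial a}\min(0,\rho_{ia})+\min(y_al_a,\,y_au_a).$$

Consequently,

$$s_a(\xi)=\sum_{i\in\partial a}\big[\rho_{ia}\xi_i-\min(0,\rho_{ia})\big]+\big[y_aA_a\xi-\min(y_al_a,\,y_au_a)\big].$$

Every bracket is nonnegative, so every bracket is at most $\theta$ when $(a,\xi)\in F$. Since $F$ is closed, it follows that $\rho_{ia}\le\theta$ for all $i\in S$ and $a\in\partial i$.

Since $\min(y_al_a,y_au_a)\le0$, we also have $y_aA_a\xi\le\theta$ on $F$. The number $A_a\xi$ is an integer, so $y_a\le\theta$ for $a\in P$ and $-y_a\le\theta$ for $a\in N$. By (4), $y_aA_az\le\theta|A_az|$ for every $a$. Therefore

$$\begin{aligned}
c\cdot z&=\sum_a\Big(\sum_{i\in\partial a}\rho_{ia}z_i+y_aA_az\Big)\\
&\le2\theta\sum_a\sum_{i\in\partial a}z_i\ \le\ 2K\theta\|z\|_1 .
\end{aligned}$$

Comparing the two bounds on $c\cdot z$ proves the lemma. ■

The next lemma carries small slack one step back in time.

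***Lemma** 3.5:* Consider step $t$. Let $s$ and $s'$ be the slacks before and after it, let $\Gamma$ be the change in $D$, and put $L=K/\eta$. Then $\Gamma\ge0$, and for every $a$ and $\xi\in X_a$:

1) $s_a(\xi)\le L\,(s'_a(\xi)+\Gamma)$.
2) If $i\in\partial a$ has $\eta_i^t>0$ and $a'\in\partial i$, then some $\xi'\in X_{a'}$ has $\xi'_i=\xi_i$ and $s_{a'}(\xi')\le L\,(s'_a(\xi)+\Gamma)$.

*Proof:* First update a single variable $i$ with step size 1. Mark the resulting quantities with the superscript $(i)$, and let $\gamma_i$ be the change in $D$. Write $w^+=\max(w,0)$ and $w^-=\max(-w,0)$.

The update does not change the energies of assignments with $\xi_i=0$. It shifts the other energies in constraint $a$ by a common amount, so that $M_{ia}$ becomes $\omega_{ia}b_i$. Hence

$$\gamma_i=\sum_aM_{ia}^--b_i^-=\sum_aM_{ia}^+-b_i^+\ \ge\ 0 .$$

For $v\in\{0,1\}$, let $\sigma_a(v)$ be the least slack in constraint $a$ among assignments with $\xi_i=v$. Before the update, $\sigma_a(1)=M_{ia}^+$ and $\sigma_a(0)=M_{ia}^-$. After it, $\sigma^{(i)}_a(1)=\omega_{ia}b_i^+$ and $\sigma^{(i)}_a(0)=\omega_{ia}b_i^-$. So for all $a,a'\in\partial i$,

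$$\sigma_{a'}(v)\le\sum_{a''\in\partial i}\sigma_{a''}(v)=\frac{\sigma_a^{(i)}(v)}{\omega_{ia}}+\gamma_i\le K\sigma_a^{(i)}(v)+\gamma_i .$$

Now let $\xi\in X_a$ and $v=\xi_i$. We have $\sigma_a^{(i)}(v)\le s_a^{(i)}(\xi)$ and $s_a(\xi)-\sigma_a(v)=s_a^{(i)}(\xi)-\sigma_a^{(i)}(v)$. These give

$$\sigma_{a'}(\xi_i)\le Ks_a^{(i)}(\xi)+\gamma_i,\qquad s_a(\xi)\le Ks_a^{(i)}(\xi)+\gamma_i. \tag{5}$$

For a general step, write $\eta_i=\eta_i^t$ and $\bar\eta_a=1-\sum_{i\in\partial a}\eta_i\ge0$. The new energy is the convex combination

$$E'_a=\bar\eta_aE_a+\sum_{i\in\partial a}\eta_iE_a^{(i)}. \tag{6}$$

Let $J_a=\min E'_a-\bar\eta_a\min E_a-\sum_{i\in\partial a}\eta_i\min E_a^{(i)}$, which is nonnegative. Then

$$\Gamma=\sum_aJ_a+\sum_i\eta_i\gamma_i\ \ge 0,\qquad s'_a(\xi)+J_a=\bar\eta_as_a(\xi)+\sum_{i\in\partial a}\eta_is_a^{(i)}(\xi).$$

Average the second inequality of (5) with the weights $\eta_i$, giving the remaining weight $\bar\eta_a$ to the trivial bound $s_a(\xi)\le Ks_a(\xi)$. This yields $s_a(\xi)\le K(s'_a(\xi)+\Gamma)$ and proves 1).

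If $\eta_i\ge\eta$, the first inequality of (5) gives

$$\sigma_{a'}(\xi_i)\le\frac K{\eta_i}\big(s'_a(\xi)+J_a+\eta_i\gamma_i\big)\le L\,(s'_a(\xi)+\Gamma),$$

which proves 2). ■

***Lemma** 3.6:* Locked messages give the estimate $x^*$ and remain locked.

*Proof:* Being locked means that $E_a(\xi)>0$ for every $a$ and every nonzero $\xi\in X_a$. Then every $M_{ia}$ is positive, so every $b_i$ is positive and every estimate is 0.

Update variable $i$ alone with step size 1. Assignments with $\xi_i=0$ keep their energies, and those with $\xi_i=1$ have energy at least $\omega_{ia}b_i>0$. By (6), a general step also keeps the energies of nonzero assignments positive. ■

*Proof of Theorem 3.2:* Let $H=n\tau$, and use a superscript $t$ for values after step $t$. We claim that if the messages are not locked at a time $T\ge H$, then

$$D^T-D^{T-H}\ \ge\ \frac{\delta}{2KL^H}. \tag{7}$$

Define thresholds backwards in time by $\theta_T=0$ and $\theta_{t-1}=L(\theta_t+D^t-D^{t-1})$. For $T-H\le t\le T$, they satisfy $\theta_t\le L^H(D^T-D^{T-H})$. Let

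$$F^t=\{(a,\xi): s_a^t(\xi)\le\theta_t\},\qquad S^t=S(F^t).$$

By part 1) of Lemma 3.5, $F^t\subseteq F^{t-1}$. The messages are not locked at time $T$, so some nonzero assignment has slack zero and $S^T\ne\emptyset$. We therefore have a chain of $n+1$ nonempty sets of variables,

$$S^T\subseteq S^{T-\tau}\subseteq\dots\subseteq S^{T-n\tau}.$$

Two consecutive sets in the chain must be equal, say $S^t=S^{t-\tau}$.

We check that $F^{t-\tau}$ is closed. Let $i\in S^{t-\tau}=S^t$. This variable has a nonzero step size at some step $t'$ with $t-\tau<t'\le t$. Since $S^t\subseteq S^{t'}$, some $(a,\xi)\in F^{t'}$ has $\xi_i=1$. By part 2) of Lemma 3.5, every $a'\in\partial i$ has a pair $(a',\xi')\in F^{t'-1}\subseteq F^{t-\tau}$ with $\xi'_i=1$.

Lemma 3.4 now gives $\theta_{t-\tau}\ge\delta/(2K)$, and (7) follows.

Suppose that the messages are not locked at time $kH$. By Lemma 3.6, they are not locked at any of the times $H,2H,\dots,kH$. Summing (7),

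$$\frac{k\delta}{2KL^H}\le D^{kH}-D^0\le c\cdot x^*-D^0=\sum_as_a^0(x^*)\le G .$$

Hence $k\le2KL^HG/\delta$. The messages are thus locked by time $H(1+2KL^HG/\delta)$, and Lemma 3.6 completes the proof. ■

*Proof of Theorem 3.1:* (1 $\Rightarrow$ 2) This is Theorem 3.2.

(2 $\Rightarrow$ 3) Reweighted min-sum with the standard initialization is a min-sum scheme.

(3 $\Rightarrow$ 1) Suppose that $A$ has a nonsingular submatrix $B$, on a set of rows $R$, that is not sign-nonsingular. Some $B'$ with the sign pattern of $B$ has a null vector $v\ne0$. Let $S$ be the support of $v$. Put $x^*_i=1$ if $i\in S$ and $v_i<0$, and put $x_i^*=0$ otherwise. Construct an instance as follows:

1) Fix the variables outside $S$ to 0.
2) For $a\in R$, set $l_a=u_a=A_ax^*$.
3) For $a\notin R$, set $l_a=-n$ and $u_a=n$.

The columns of $B$ are independent, so $x^*$ is the only feasible point. The instance is therefore tight for every cost vector.

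No single constraint forces a variable of $S$. This is clear for $a\notin R$. For $a\in R$ and $i\in S\cap\partial a$, the equation $B'v=0$ gives a $j\in S$ such that $A_{aj}v_j$ and $A_{ai}v_i$ have opposite signs. Flipping both $x_i^*$ and $x_j^*$ then preserves constraint $a$.

Take $c=0$. The value of (3) is zero when its inputs are zero. By induction, every number generated by any scheme is zero, so every estimate on $S$ is "?" forever.

Finally, let $A$ be totally unimodular and let $B$ be a nonsingular submatrix. Its determinant is $\pm1$, and so is each nonzero term of the expansion. By Theorem 1.2, $B$ is sign-nonsingular if and only if there is exactly one nonzero term. Permute that term onto the diagonal. It is the only one exactly when the off-diagonal entries form an acyclic digraph, that is, when $B$ can be permuted to triangular form. ■

A rule for breaking ties from the messages would not help on the instance above. Replacing $v$ by $-v$ gives a second instance with the same zero messages and the opposite optimum on $S$.

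For reweighted min-sum, the obstruction is present for every cost vector $c$. Solve $\sum_{a\in R}y_aA_{ai}=c_i$ for $i\in S$, set $y_a=0$ outside $R$, and take $\lambda_{ia}=y_aA_{ai}$. Each $E_a$ is then constant on $X_a$. These messages are a fixed point at which every belief is zero.

### A. Programs That Are Solved

A *block* of a graph is a maximal 2-connected subgraph or a bridge.

***Proposition** 3.7:* Suppose that in each block of the factor graph of $A$, either all variables or all constraints have at most two neighbors within that block. Then $A$ is SSD.

*Proof:* Let $B$ be a nonsingular submatrix. The nonzero terms of $\det B$ correspond to the perfect matchings of its graph. Delete the edges that lie in no perfect matching.

No remaining component has a cut vertex. Indeed, deleting such a vertex would leave exactly one piece of odd order, and its edges to the other pieces would lie in no perfect matching. So each component is a single edge or is 2-connected.

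A 2-connected component lies within one block. It has equally many vertices on its two sides, all degrees at least two, and all degrees on one side at most two. It is therefore a cycle.

Up to sign, $\det B$ is a product over the components, and each cycle contributes a sum of two terms $\pm1$. Since $\det B\ne0$, the two terms agree for every cycle. By Theorem 1.2, $B$ is sign-nonsingular. ■

One algorithm therefore solves all tight instances of the following problems:

1) Shortest paths, flows, $b$-matchings, and edge covers, where each variable lies in two constraints.
2) Vertex cover, independent set, weighted 2-SAT, and minimum cut, where each constraint has two variables apart from a private slack variable.
3) Combinations of these joined at cut vertices, such as a path problem in which each edge has its own system of precedence constraints.

Bounded integer variables can be handled as well. Suppose that $0\le x_i\le q_i$ with $q_i$ an integer, and that the optimum $x^*$ is integral and satisfies (2). Replace $x_i$ by a sum of $q_i$ binary variables with costs $c_i+k\kappa$ for $k=1,\dots,q_i$, where $0<\kappa<\delta/\max_iq_i$. This only repeats columns, so the matrix remains SSD. For a given $x$, the unique cheapest encoding fills the copies in order. Its extra cost changes at a rate less than $\delta$ in the $\ell_1$ norm, so the encoding of $x^*$ is the unique optimum.

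Ordinary min-sum does not solve all of these programs. Take three copies of the constraint $x_1+x_2\le1$, with $c=(-3,-2)$. The matrix is strongly unimodular and the optimum is $(1,0)$. From the zero initialization, the variable messages of ordinary min-sum alternate between $(-3,-2)$ and $(1,4)$. Its estimates alternate between $(0,0)$ and $(1,1)$.

### B. Failure Without Ties

The instance in the proof of Theorem 3.1 has zero costs, and one might hope that perturbing the costs always removes the difficulty. It does not. Consider

$$x_1+x_2=1,\qquad x_2+x_3=1,\qquad x_1+x_2+x_3=1 .$$

The matrix has consecutive ones in each row, so it is totally unimodular. It is nonsingular but cannot be made triangular. The only feasible point is $(0,1,0)$.

Use uniform weights, the standard initialization, and the sequential order $x_2,x_1,x_3$. Let the costs lie in the open cone

$$c_1>c_3,\qquad 2c_2+c_3>4c_1,$$

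which contains $(2,5,1)$, for example.

With $v=1-x_2$, the constraints read $x_1=v$, $x_3=v$, and $v=x_1+x_3$, and every correct belief is positive. Let $e$ and $f$ be the energies of the nonzero assignments of the first two constraints. Let $\alpha$ and $\beta$ be the energies of the assignments $v=x_1=1$ and $v=x_3=1$ of the third. After the first update of $v$,

$$e=f=\beta=-h,\qquad\alpha=g-h,\qquad0<g<h, \tag{8}$$

where $h=(2c_2-c_1-2c_3)/6$ and $g=(c_1-c_3)/2$. From any state of the form (8), the next three updates are as follows:

1) The belief of $x_1$ is $g-h$. The update gives $e=(g-h)/2$ and $\alpha=(g-3h)/2$.
2) The belief of $x_3$ is $-(h+g)/2$. The update gives $f=-(h+g)/4$ and $\beta=(g-7h)/4$.
3) The belief of $v$ is $(g-5h)/2$. The update restores (8) with $h'=(5h-g)/6$ and $g'=(h+g)/4$.

Since $0<g<h$ implies $0<g'<h'$, the pattern repeats forever. All three beliefs are negative, so every variable has the wrong estimate each time it is updated.

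### C. Exponential Running Time

The exponential factor in Theorem 3.2 cannot be removed.

***Theorem** 3.8:* For every $k\ge1$, there is a tight instance with an SSD matrix, $n=6k+1$ variables, degrees at most four, $\|c\|_1=3$, and $\delta=1/8$, with the following property. Synchronous reweighted min-sum, with uniform weights and the standard initialization, has a wrong estimate at every step $t\le2^k$.

*Proof:* For $j=1,\dots,k$, impose

$$x_{j-1}=p_j+q_j,\qquad p_j=x_j,\qquad q_j=x_j .$$

Add a primed copy of this system and identify $x'_k$ with $x_k$. Give $x_0$ cost $-1$, give $x'_0$ cost 2, and give all other variables cost zero. Every block of the factor graph is a cycle or a bridge, so the matrix is SSD by Proposition 3.7. No single constraint forces a variable.

A feasible point has $x_j=p_j=q_j=2^{-j}x_0$, and the primed copy has the same values. Its cost is $x_0$ and its $\ell_1$ norm is at most $8x_0$. Thus $x^*=0$ and we may take $\delta=1/8$.

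The messages remain symmetric in $p_j$ and $q_j$. Let $\alpha_j$ be the common energy of the two nonzero assignments of $x_{j-1}=p_j+q_j$. Let $e_j$ be the common energy of the nonzero assignments of $p_j=x_j$ and $q_j=x_j$. Initially $\alpha_1=-1$ and $\alpha'_1=2$, and all of the others are zero.

In the constraint $x_{j-1}=p_j+q_j$, the value of $M$ is $\alpha_j$ for $x_{j-1}$ and $\alpha_j^+$ for $p_j$. With step size $\eta=1/3$, one step makes the changes

$$\begin{aligned}
\Delta\alpha_j&=\tfrac\eta2(e_j-\alpha_j^+)+\tfrac{2\eta}3(e_{j-1}-\alpha_j),\\
\Delta e_j&=\tfrac\eta2(\alpha_j^+-e_j)+\tfrac\eta3(\alpha_{j+1}-e_j).
\end{aligned}$$

The last term of $\Delta\alpha_1$ is absent, and the last term of $\Delta e_k$ is replaced by $\frac\eta2(e'_k-e_k)$. The primed quantities obey the same equations.

If $\alpha_1\le0$ and all of the other quantities lie in $[0,2]$, a step replaces each of the others by a convex combination of numbers in $[0,2]$. Now let

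$$Q=\sum_{j=1}^k2^{1-j}(\alpha_j+e_j).$$

All terms of $\Delta Q$ cancel except one, leaving

$$\Delta Q=2^{1-k}\,\tfrac\eta2\,(e'_k-e_k)\le\frac{2^{1-k}}3 .$$

Initially $Q=-1$. By induction, for every $t\le2^k$ the other quantities lie in $[0,2]$ and

$$\alpha_1\le Q\le-1+\frac{2^{1-k}t}3<0 .$$

The belief of $x_0$ is $\alpha_1$, so its estimate is 1 at all of these steps. ■

For bounded degrees and bounded $\|c\|_1/\delta$, Theorems 3.2 and 3.8 show that the worst case of the synchronous algorithm on SSD matrices is $2^{\Theta(n)}$ steps, with uniform weights and the standard initialization.

## IV. Conclusion and Future Work

For $\{0,\pm1\}$ matrices and the factor graph with one factor per row, we have identified exactly when min-sum schemes can solve all programs with a unique, integral optimum. The matrix must be strongly sign determined, and in that case a standard reweighting is enough. For the totally unimodular programs asked about in [1], the answer is the strongly unimodular matrices. This class includes flows and cuts, but it already excludes a $3\times3$ interval matrix.

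Our result does not give a polynomial running time. When each variable lies in at most two constraints, the bounds for ordinary min-sum in [1], [4], and [5] are much better than ours. The slow instances of Theorem 3.8 are not totally unimodular, and we do not know whether reweighted min-sum with uniform weights takes time polynomial in $m$, $n$, and $\|c\|_1/\epsilon$ on every strongly unimodular matrix. We also do not know whether every matrix that is not SSD fails on an open set of costs, as the matrix of Section III-B does. Finally, the fixed point results of [10] and [11] need no uniqueness assumption, and our characterization does not address that setting.
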